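\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\title{Strongly Convex Envelopes and Bayes Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the least average $f$-divergence compatible with a given prior, Bayes risk, average $\chi^2$-divergence and range of likelihood ratios, and so obtain an optimal form of Melbourne's sharpening of Guntuboyina's inequality. For most common divergences we also solve the problem with the reference measure at the barycenter of equally weighted densities. This yields, in closed form, the largest conditional entropy compatible with given error and collision probabilities.
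\end{abstract}

\section{Introduction}

The $f$-divergences $D_f(p||q)=\int f(p/q)\,q\,d\mu$ of Ali--Silvey \cite{AS} and Csisz\'ar \cite{Csi} limit how well hypotheses can be told apart. Take densities $p_1,\dots,p_n$ with prior weights $\lambda_i$, and a reference density $q$. Let $R$ be the error probability of the Bayes estimator, and $Q$ its error probability when the observation is replaced by an independent sample from $q$. Gushchin \cite{Gus} and Guntuboyina \cite{Gun} extended Fano's inequality to $\sum_i\lambda_iD_f(p_i||q)\ge D_f(R||Q)$. Melbourne \cite[Theorem 4.1]{Mel} proved that if $f(x)-\kappa x^2/2$ is convex on the range of the ratios $p_i/q$, then
\begin{align}\label{eq:mel}
 \sum_i\lambda_iD_f(p_i||q)\ge D_f(R||Q)+\frac{\kappa W}{2},
\end{align}
where $W\ge0$ is a sum of $\chi^2$ terms built from the Bayes estimator. The constant $\kappa$ records only the least curvature of $f$. Our aim is to find the best bound that can replace the right side of \eqref{eq:mel}.

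Much is known about bounds of this kind without $W$. They extend to general priors and losses \cite{CGZ,GMS}, and more recently to quantiles and transforms of the loss \cite{BOS,Esp}. Ho and Verd\'u \cite{HV} give the optimal Fano inequality for a fixed prior. Sharp comparisons between two conditional information measures appear in \cite{SI,SV}, and between two or three unconditional entropies in \cite{HT,Har}. Prasad \cite{Pra} refines Fano's inequality using different data, the ordered posterior probabilities. For a pair of measures, Guntuboyina, Saha and Schiebinger \cite{GSS} reduce problems with several divergence constraints to finite dimensional optimization. Closest to \eqref{eq:mel} is Sason's linear comparison \cite{Sas} of the data processing gaps of $D_f$ and $\chi^2$.

The paper proceeds as follows. Section \ref{sec:env} introduces $f_\kappa$, the largest $\kappa$-convex minorant of $f$ on an interval containing the likelihood ratios. In Section \ref{sec:bayes} we show that for every convex $f$ that is finite on this interval,
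\begin{align}\label{eq:intro}
 \sum_i\lambda_iD_f(p_i||q)\ge\sup_{\kappa\in\mathbb R}\Big\{D_{f_\kappa}(R||Q)+\frac{\kappa W}{2}\Big\}.
\end{align}
The bound \eqref{eq:mel} is one term of this supremum. We prove that under the uniform prior \eqref{eq:intro} is attained for every possible pair $(R,W)$, and that a refinement of it gives the exact minimum for every prior. When $f''$ is non-increasing we evaluate the bound for the uniform prior explicitly.

In Section \ref{sec:bary} we take $q$ to be the barycenter $\sum_i\lambda_ip_i$, as one does for mutual information. The likelihood ratios are then tied together at every point, and a stronger inequality holds. The key step replaces an arbitrary posterior by a mixture of posteriors of symmetric channels, keeping the error and collision probabilities fixed. When $f''$ is non-increasing this cannot increase the divergence, and the optimal bound becomes a moment problem on an interval. For the relative entropy we solve it in closed form (Theorem \ref{thm:fano}). One consequence is the best coefficient of $W$ under the uniform prior, for every $n$ and $R$. It exceeds the coefficient $1/(2n)$ of \cite[Corollary 4.4]{Mel} by a factor that is at least $4(1-1/n)$ and tends to infinity as $R\to0$.

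\subsection*{Notation}
Logarithms are natural. The function $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$, and $f(0)$ is its limit at zero. We fix $n\ge2$ and weights $\lambda_i>0$ of sum one. An \emph{experiment} consists of probability densities $p_1,\dots,p_n,q$ with respect to a measure $\mu$ on some space, with $p_i=0$ wherever $q=0$. We put $p=\sum_i\lambda_ip_i$. For a function $g$, not necessarily convex or zero at $1$, write
\[
 I_g=\sum_i\lambda_i\int g\Big(\frac{p_i}{q}\Big)q\,d\mu,\qquad
 D_g(s||t)=t\,g\Big(\frac st\Big)+(1-t)\,g\Big(\frac{1-s}{1-t}\Big),
\]
omitting terms of weight zero. Let $T(x)$ be a measurable choice of $\arg\max_i\lambda_ip_i(x)$, and set
\[
 R=1-\int\lambda_Tp_T\,d\mu,\qquad Q=1-\int\lambda_Tq\,d\mu,\qquad S=\sum_i\lambda_i\chi^2(p_i||q).
\]
Then $R\le1-\max_i\lambda_i\le Q$ and $0<Q<1$. The relative entropy is $D$, and $h$ is the binary entropy function.

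\section{Strongly convex envelopes}\label{sec:env}

Fix $K=[a,b]$ with $0\le a<1<b<\infty$. A function $F$ is $\kappa$-convex if $F(x)-\kappa(x-1)^2/2$ is convex. We allow every real $\kappa$.

\begin{defn}
For $f$ finite on $K$, let $g_\kappa$ be the largest convex minorant on $K$ of $f(x)-\kappa(x-1)^2/2$. The $\kappa$-convex envelope of $f$ is
\[
 f_\kappa(x)=g_\kappa(x)+\kappa(x-1)^2/2.
\]
\end{defn}

Thus $f_\kappa$ is the largest $\kappa$-convex minorant of $f$ on $K$, and it equals $f$ when $f$ is $\kappa$-convex there. Since $f$ is continuous on $K$, the usual description of a convex envelope gives
\begin{align}\label{eq:hull}
 g_\kappa(x)=\min\Big\{\E\big[f(Y)-\kappa(Y-1)^2/2\big]:\ Y\in K,\ \E Y=x\Big\}.
\end{align}
Our explicit formulas concern the following class.

\begin{defn}
The function $f$ has decreasing curvature if it is $C^2$ on $(0,\infty)$ and $f''$ is non-increasing.
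\end{defn}

Each example below has decreasing curvature, and also satisfies $f^{(4)}\ge0$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Divergence & $f$ & $f''$\\ \hline\hline
relative entropy & $x\log x$ & $1/x$\\ \hline
reverse relative entropy & $-\log x$ & $1/x^2$\\ \hline
squared Hellinger & $2(1-\sqrt x)$ & $x^{-3/2}/2$\\ \hline
Vincze--Le Cam & $(x-1)^2/(x+1)$ & $8/(x+1)^3$\\ \hline
Jensen--Shannon & $x\log x-(x+1)\log\frac{x+1}2$ & $1/(x^2+x)$\\ \hline
Neyman's $\chi^2$ & $1/x-1$ & $2/x^3$\\ \hline
power $\alpha\le2$, $\alpha\ne0,1$ & $(x^\alpha-1)/(\alpha^2-\alpha)$ & $x^{\alpha-2}$\\ \hline
\end{tabular}
\end{center}

We write $f[x,y,z]$ for the second divided difference. For a $C^2$ function it is given by the Hermite--Genocchi formula
\begin{align}\label{eq:HG}
 f[x,y,z]=\int_0^1\int_0^{1-s}f''\big(sx+ty+(1-s-t)z\big)\,dt\,ds.
\end{align}
It is therefore non-increasing in each argument if $f''$ is non-increasing, and convex in each argument if $f''$ is convex. If $x<y<z$ and $Y$ takes the values $x,z$ with mean $y$, then
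\begin{align}\label{eq:two}
 \Var(Y)=(y-x)(z-y),\qquad \E f(Y)=f(y)+f[x,y,z]\Var(Y).
\end{align}

\begin{lem}\label{lem:quad}
Let $f$ have decreasing curvature, let $0<\tau<m$, and put
\[
 c=f[\tau,\tau,m],\qquad P(x)=f(\tau)+f'(\tau)(x-\tau)+c(x-\tau)^2.
\]
Then $P\le f$ on $[0,m]$, with equality at $\tau$ and $m$. The function $F$ equal to $f$ on $[0,\tau]$ and to $P$ on $[\tau,m]$ is $2c$-convex.
\end{lem}

\begin{proof}
On $(0,m]$ we have $f(x)-P(x)=(x-\tau)^2(f[\tau,\tau,x]-c)\ge0$. The function $F$ is $C^1$ there, with $F''\ge f''(\tau)\ge2c$ to the left of $\tau$ and $F''=2c$ to the right. Both conclusions extend to $0$ by taking limits.
\end{proof}

The next comparison is classical in the theory of moment problems, see \cite{KS}.

\begin{lem}\label{lem:mom}
Let $Y\in[0,m]$ have mean $1<m$, and let $\tau=1-\Var(Y)/(m-1)$. Then $\tau\ge0$. If $Y^*\in\{\tau,m\}$ has mean $1$, then $\E f(Y)\ge\E f(Y^*)$ for every $f$ of decreasing curvature.
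\end{lem}

\begin{proof}
We have $\E[Y(m-Y)]=\tau(m-1)$. So $\tau\ge0$, and $\tau=0$ forces $Y$ and $Y^*$ to have the same law. If $\tau>0$, the two variables have the same mean and variance, and Lemma \ref{lem:quad} gives $\E f(Y)\ge\E P(Y)=\E P(Y^*)=\E f(Y^*)$.
\end{proof}

\section{Optimal bounds and Bayes risk}\label{sec:bayes}

In this section $f$ is finite on $K$, and all experiments satisfy $aq\le p_i\le bq$. The remainder in \cite[Theorem 4.1]{Mel} is
\[
 W=\frac{(1-R)^2}{1-Q}\chi^2(\rho_1||q_1)+\frac{R^2}{Q}\chi^2(\rho_2||q_2)
 +\int\sum_{i\ne T}\frac{\lambda_i}{q}\Big(p_i-\frac{p-\lambda_Tp_T}{1-\lambda_T}\Big)^2d\mu,
\]
where $\rho_1,\rho_2,q_1,q_2$ are the probability densities proportional to $\lambda_Tp_T$, $p-\lambda_Tp_T$, $\lambda_Tq$ and $(1-\lambda_T)q$. The second term is zero if $R=0$.

\begin{prop}\label{prop:W}
The remainder satisfies
\[
 W=S-\chi^2(R||Q)=S-\frac{(Q-R)^2}{Q(1-Q)}.
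\]
\end{prop}

\begin{proof}
With $B=\int(p-\lambda_Tp_T)^2/((1-\lambda_T)q)\,d\mu$, the three terms are
\[
 \int\frac{\lambda_Tp_T^2}{q}d\mu-\frac{(1-R)^2}{1-Q},\qquad B-\frac{R^2}{Q},\qquad
 \int\sum_{i\ne T}\frac{\lambda_ip_i^2}{q}d\mu-B.
\]
Their sum is $(1+S)-(1+\chi^2(R||Q))$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $s_i=\int_{\{T=i\}}p_i\,d\mu$ and $t_i=\int_{\{T=i\}}q\,d\mu$. For every $\kappa\in\mathbb R$,
\[
 I_f\ \ge\ \frac{\kappa S}2+\sum_i\lambda_iD_{g_\kappa}(s_i||t_i)\ \ge\ D_{f_\kappa}(R||Q)+\frac{\kappa W}2.
\]
\end{thm}

\begin{proof}
By definition $I_f\ge\kappa S/2+I_{g_\kappa}$. Jensen's inequality on $\{T=i\}$ and on its complement gives $\int g_\kappa(p_i/q)q\,d\mu\ge D_{g_\kappa}(s_i||t_i)$, which proves the first inequality. Next, $\sum_i\lambda_is_i=1-R$ and $\sum_i\lambda_it_i=1-Q$. Jensen's inequality with the weights $\lambda_it_i/(1-Q)$, and with the weights $\lambda_i(1-t_i)/Q$, yields
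\begin{align}\label{eq:pool}
 \sum_i\lambda_iD_{g_\kappa}(s_i||t_i)\ge D_{g_\kappa}(R||Q)=D_{f_\kappa}(R||Q)-\frac\kappa2\chi^2(R||Q).
\end{align}
Proposition \ref{prop:W} finishes the proof.
\end{proof}

We now show that these inequalities, taken over all $\kappa$, determine the exact minimum. Call $(s,t)\in[0,1]^2$ \emph{admissible} if $at\le s\le bt$ and $a(1-t)\le1-s\le b(1-t)$. Define
\[
 G_\kappa(R)=\inf\Big\{\sum_i\lambda_iD_{g_\kappa}(s_i||t_i):\ (s_i,t_i)\text{ admissible},\ \sum_it_i=1,\ \sum_i\lambda_is_i\ge1-R\Big\}.
\]
This is a convex program in $2n$ real variables. The pairing of a Lagrange multiplier with a convex envelope is familiar from Witsenhausen and Wyner \cite{WW}.

\begin{thm}\label{thm:exact}
Fix any prior $\lambda$, and values $(R,S)$ taken by some experiment. Among all experiments with these values,
\begin{align}\label{eq:exact}
 \min I_f=\sup_{\kappa\in\mathbb R}\Big\{\frac{\kappa S}2+G_\kappa(R)\Big\}.
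\end{align}
For the uniform prior, $Q=1-1/n$ and this minimum equals
\[
 \sup_{\kappa\in\mathbb R}\Big\{D_{f_\kappa}(R||Q)+\frac{\kappa W}2\Big\}.
\]
\end{thm}

\begin{proof}
Under $q$, the vector $L=(p_i/q)_i$ takes values in $K^n$ and has $\E L_i=1$ for all $i$. Conversely, any such law comes from an experiment on $K^n$: take $\mu$ to be the law, $q=1$ and $p_i(x)=x_i$. The Bayes risk is $1-\E\max_i\lambda_iL_i$, and $I_g=\sum_i\lambda_i\E g(L_i)$. For continuous $g$ these are affine, weakly continuous functions of the law. Hence the set $\mathcal E$ of such laws with risk \emph{at most} $R$ is convex and compact.

Let $\Phi(S')$ be the minimum of $I_f$ over the members of $\mathcal E$ with average $\chi^2$-divergence $S'$, and $+\infty$ if there are none. This function is proper, convex and lower semicontinuous. By the Fenchel--Moreau theorem,
\[
 \Phi(S)=\sup_\kappa\Big\{\frac{\kappa S}2+\min_{\mathcal E}I_{f-\kappa(x-1)^2/2}\Big\}.
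\]
The inner minimum is at least $G_\kappa(R)$ by Theorem \ref{thm:lower}.

For the reverse inequality take feasible $(s_i,t_i)$. Choose $U_i$ and $V_i$ attaining \eqref{eq:hull} at $s_i/t_i$ and $(1-s_i)/(1-t_i)$ respectively, using the constant $1$ if the denominator is zero. Let $N$ be independent of these variables with $\mathbb P(N=i)=t_i$. Set $L_i=U_i$ when $N=i$, and $L_i=V_i$ otherwise. Then $\E L_i=1$ and
\[
 \E\max_i\lambda_iL_i\ge\E\lambda_NL_N=\sum_i\lambda_is_i\ge1-R.
\]
So the law belongs to $\mathcal E$, and it has $I_{f-\kappa(x-1)^2/2}=\sum_i\lambda_iD_{g_\kappa}(s_i||t_i)$. Thus $\Phi(S)$ is the right side of \eqref{eq:exact}.

It remains to make the risk exactly $R$. Let $L$ attain $\Phi(S)$, let $\theta\sim\lambda$ be independent of $L$, and put $L'=(L_\theta,\dots,L_\theta)$. The coordinates of $L'$ have mean one, and $L'$ has the same value of every $I_g$ as $L$. Its risk is $1-\max_i\lambda_i\ge R$. A suitable mixture of the two laws therefore has risk $R$, with $S$ and $I_f$ unchanged. This proves \eqref{eq:exact}.

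Suppose the prior is uniform. For feasible $(s_i,t_i)$, the average $\bar s$ of the $s_i$ satisfies $\bar s\ge1-R\ge1/n$. As in \eqref{eq:pool}, the objective is at least $D_{g_\kappa}(\bar s||1/n)$. The set of $s$ for which $(s,1/n)$ is admissible is an interval containing $1/n$ and $\bar s$. On it $D_{g_\kappa}(s||1/n)$ is convex, and least at $1/n$ by Jensen's inequality. Hence $s_i=1-R$, $t_i=1/n$ is feasible and optimal, and $G_\kappa(R)=D_{g_\kappa}(R||Q)$. Apply Proposition \ref{prop:W}.
\end{proof}

For decreasing curvature the optimization can be removed. Put $u=(1-R)/(1-Q)$ and $v=R/Q$, so that $a\le v\le1\le u\le b$, and let
\[
 \omega(t)=(1-Q)(b-u)(u-t)_++Q(b-v)(v-t)_+.
\]
We have $\omega(u)=0$, while Proposition \ref{prop:W} gives
\begin{align}\label{eq:omega}
 \omega(a)-W=I_{(b-x)(x-a)}\ge0.
\end{align}
So there is a least $\tau\in[a,u]$ with $\omega(\tau)=W$. It satisfies $\tau<b$, because $u=b$ implies $\omega(v)=0$. Define
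\[
 J(x)=(b-x)(x-\tau)f[\tau,x,b]\quad\text{for }\tau<x<b,
\]
and $J(x)=0$ elsewhere.

\begin{thm}\label{thm:explicit}
If $f$ has decreasing curvature, then for every prior
\begin{align}\label{eq:explicit}
 \sum_i\lambda_iD_f(p_i||q)\ge D_f(R||Q)+(1-Q)J(u)+QJ(v).
\end{align}
For the uniform prior, equality is attained at every possible pair $(R,W)$.
\end{thm}

\begin{proof}
By \eqref{eq:two}, the restriction of $f+J$ to $[\tau,b]$ is the chord of $f$. If $\tau=0$, then $a=0$, and \eqref{eq:omega} shows that the ratios lie in $\{0,b\}$ almost surely. We may then replace $f$ by its chord in $I_f$, and \eqref{eq:explicit} is an equality.

If $\tau>0$, take $c$ and $F$ from Lemma \ref{lem:quad} with $m=b$. The function $F(x)+c(b-x)(x-\tau)$ is affine on $[\tau,b]$ and agrees with $f$ at both ends. Therefore
\[
 F(x)+c(b-x)(x-\tau)_+=f(x)+J(x),\qquad x\in K.
\]
Since $F\le f_{2c}$ on $K$, Theorem \ref{thm:lower} gives $I_f\ge D_F(R||Q)+c\,\omega(\tau)$, which is \eqref{eq:explicit}.

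For equality, let $U\in\{\tau,b\}$ have mean $u$. If $v\le\tau$, let $V=v$. Otherwise let $V\in\{\tau,b\}$ have mean $v$, coupled so that $V\le U$. Form $L$ by placing $U$ in an independent, uniformly chosen coordinate and $V$ in all the others. Then $\E L_i=1$, the risk is $1-u/n=R$, and the remainder is $(1-Q)\Var(U)+Q\Var(V)=\omega(\tau)$. Equality in \eqref{eq:explicit} follows from \eqref{eq:two}.
\end{proof}

The remainder in \eqref{eq:explicit} is at least $f[u,u,b]\,W$, and strictly larger if $W>0$ and $f''$ is strictly decreasing. This linear bound can also be obtained from the Jensen inequality of Liao and Berg \cite{LB}. The remainder in \eqref{eq:mel}, with the best $\kappa$ for $K$, is only $f[b,b,b]\,W$. For the relative entropy the two coefficients are
\[
 \frac{b\log(b/u)-b+u}{(b-u)^2}\qquad\text{and}\qquad\frac1{2b},
\]
and their ratio is asymptotic to $2\log(b/u)$ as $b/u\to\infty$.

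\section{Divergence to the barycenter}\label{sec:bary}

The extremal experiments above need not satisfy $q=p$. We now impose this condition. No interval $K$ is prescribed, and $f(0)=\infty$ is allowed.

Let $\theta\sim\lambda$, let $X$ have density $p_\theta$ given $\theta$, and let $\pi=(\lambda_ip_i(X)/p(X))_i$ be the posterior. Then $R=1-\E\max_i\pi_i$, and $\E\|\pi\|^2=\E\sum_i\pi_i^2$ is the collision probability. Set
\begin{align}\label{eq:sigma}
 \beta=1-\frac1n,\qquad \bar I_f=\E\,\frac1n\sum_if(n\pi_i),\qquad
 \sigma^2=\beta\Big(\E\|\pi\|^2-\frac1n\Big)-(\beta-R)^2.
\end{align}
For the uniform prior $n\pi_i=p_i/p$, so that
\begin{align}\label{eq:dict}
 Q=\beta,\qquad \bar I_f=\frac1n\sum_iD_f(p_i||p),\qquad \sigma^2=\frac{n-1}{n^2}\,W.
\end{align}
We work with \eqref{eq:sigma} for an arbitrary prior.

For $r\in[0,\beta]$, let $\pi^{j,r}$ be the probability vector with entry $1-r$ at $j$ and $r/(n-1)$ elsewhere. It is a posterior of the $n$-ary symmetric channel with error $r$. Its largest entry is $1-r$, and
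\begin{align}\label{eq:sym}
 \beta\Big(\|\pi^{j,r}\|^2-\frac1n\Big)=(\beta-r)^2,\qquad
 \frac1n\sum_if(n\pi^{j,r}_i)=D_f(r||\beta)\eqqcolon\varphi(r).
\end{align}
A single such vector cannot in general match both the maximum and the norm of a given posterior. The next lemma matches both with a mixture of two, one of them uniform.

\begin{lem}\label{lem:key}
For every probability vector $\pi\in\mathbb R^n$ there is a random variable $Z\in[0,\beta]$, whose law depends measurably on $\pi$, such that
\[
 \E Z=1-\max_i\pi_i,\qquad \E(\beta-Z)^2=\beta\Big(\|\pi\|^2-\frac1n\Big),
\]
and such that, for every $f$ of decreasing curvature,
\[
 \E\varphi(Z)\le\frac1n\sum_if(n\pi_i).
\]
\end{lem}

\begin{proof}
If $\pi$ is uniform, take $Z=\beta$. Otherwise let $Y=n\pi_i$ for a uniformly chosen $i$. It has mean $1$, maximum $m>1$ and variance $s=n\|\pi\|^2-1>0$. Put
\[
 \tau=1-\frac{s}{m-1},\qquad M=1+(n-1)(1-\tau).
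\]
By Lemma \ref{lem:mom}, $0\le\tau<1$. After one largest entry is removed, the remaining $n-1$ deviations $n\pi_i-1$ sum to $-(m-1)$. The Cauchy--Schwarz inequality gives
\[
 ns\ge(m-1)^2+\frac{(m-1)^2}{n-1}.
\]
This is Samuelson's inequality \cite{Sam}, and it says exactly that $M\ge m$.

Let $Z$ equal $r=\beta\tau$ with probability $\alpha=(m-1)/(M-1)$, and $\beta$ otherwise. Since $\beta-r=\beta(1-\tau)=(M-1)/n$,
\[
 \E(\beta-Z)=\frac{m-1}n,\qquad \E(\beta-Z)^2=\frac{m-1}{n}\,\beta(1-\tau)=\frac{\beta s}n.
\]
These are the two required identities.

The entries of $n\pi^{j,r}$ take the values $M$ and $\tau$ and have average one. Lemma \ref{lem:mom}, formula \eqref{eq:two} and the monotonicity of divided differences now give
\begin{align*}
 \E f(Y)&\ge(1-\tau)(m-1)f[\tau,1,m]\\
 &\ge(1-\tau)(m-1)f[\tau,1,M]=\alpha\varphi(r)=\E\varphi(Z),
\end{align*}
where we used $\varphi(\beta)=0$. If $\tau=0$ and $f(0)<\infty$, the second inequality holds by continuity. If $\tau=0$ and $f(0)=\infty$, then $\E f(Y)=\infty$ by Lemma \ref{lem:mom} and there is nothing to prove.
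\end{proof}

\begin{thm}\label{thm:bary}
For every prior and all densities $p_i$ we have $0\le\sigma^2\le R(\beta-R)$. If $f$ has decreasing curvature, then
\begin{align}\label{eq:bary}
 \bar I_f\ge\min\big\{\E\varphi(Z):\ Z\in[0,\beta],\ \E Z=R,\ \Var(Z)=\sigma^2\big\}.
\end{align}
Conversely, let $R\in[0,\beta]$ and $\sigma^2\in[0,R(\beta-R)]$. For every prior with $\min_i\lambda_i\ge R/(n-1)$, in particular for the uniform prior, there are densities $p_i$ with these values of $R$ and $\sigma^2$ for which \eqref{eq:bary} is an equality.
\end{thm}

\begin{proof}
The possible variances of a variable in $[0,\beta]$ with mean $R$ fill the interval $[0,R(\beta-R)]$. For each of them the minimum in \eqref{eq:bary} exists, since the constraint set is weakly compact and $\varphi:[0,\beta]\to[0,\infty]$ is continuous.

Given $X$, draw $Z$ from the law that Lemma \ref{lem:key} assigns to $\pi$. Averaging over $X$ gives $\E Z=R$, $\Var(Z)=\sigma^2$ and $\E\varphi(Z)\le\bar I_f$. This proves the range of $\sigma^2$ and \eqref{eq:bary}.

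For the converse, take any $Z\in[0,\beta]$ of mean $R$, and an independent index $N$ with
\[
 \mathbb P(N=j)=\nu_j=\frac{\lambda_j-R/(n-1)}{1-R/\beta}.
\]
If $R=\beta$, the prior must be uniform and we take $\nu_j=1/n$. Let $X=(N,Z)$, and give $\theta$ the conditional law $\pi^{N,Z}$. Then
\[
 \mathbb P(\theta=j)=\nu_j(1-R)+(1-\nu_j)\frac R{n-1}=\lambda_j.
\]
The Bayes risk is $\E Z=R$, and \eqref{eq:sym} gives $\sigma^2=\Var(Z)$ and $\bar I_f=\E\varphi(Z)$. Now choose $Z$ to be a minimizer.
\end{proof}

For every divergence in the table, only one real parameter remains.

\begin{cor}
If in addition $f$ is $C^4$ with $f^{(4)}\ge0$, and $\sigma^2>0$, then the right side of \eqref{eq:bary} equals
\[
 D_f(R||\beta)+\sigma^2\min\big\{\varphi[x,R,y]:\ 0\le x<R<y\le\beta,\ (R-x)(y-R)=\sigma^2\big\}.
\]
\end{cor}

\begin{proof}
We have $\varphi^{(4)}(r)=\beta^{-3}f^{(4)}(r/\beta)+n^3f^{(4)}(n(1-r))\ge0$. By Lemma \ref{lem:gauss}, some minimizer takes two values. Apply \eqref{eq:two} to $\varphi$.
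\end{proof}

\subsection{On Fano's inequality}

For $f(x)=x\log x$ we have
\begin{align}\label{eq:KL}
 \bar I_f=\log n-H(\theta|X),\qquad \varphi(r)=\log n-h(r)-r\log(n-1).
\end{align}
The moment problem is then to maximize $\E h(Z)$. We use the following version of a binary estimate of Hoeffding \cite{Hoe}, see also \cite{OW}. For $0<y\le\beta$, put $y^*=\min\{1-y,\beta\}$ and
\[
 \gamma(y)=\begin{cases}\dfrac1{1-2y}\log\dfrac{1-y}y,& y\ge1/n,\\[3mm]
 \dfrac{D(\beta||y)}{(\beta-y)^2},& y<1/n,\end{cases}
\]
with $\gamma(1/2)=2$.

\begin{lem}\label{lem:hoe}
We have $\gamma(y)=(-h)[y,y,y^*]\ge2$. Moreover,
\[
 h(x)\le h(y)+h'(y)(x-y)-\gamma(y)(x-y)^2,\qquad x\in[0,\beta],
\]
with equality at $x=y$ and $x=y^*$.
\end{lem}

\begin{proof}
Let $k(x)=(-h)[y,y,x]$, which equals $D(x||y)/(x-y)^2$ for $x\ne y$. The function $-h''(x)=1/(x(1-x))$ is convex and at least $4$. By \eqref{eq:HG}, $k$ is convex and at least $2$. Writing $\ell=\log\frac{1-y}y$, at $x=1-y$ we have $D(x||y)=(1-2y)\ell$ and $\partial_xD(x||y)=2\ell$. Hence $k'(1-y)=0$ for $y\neq1/2$, and the same holds for $y=1/2$ by symmetry. The minimum of $k$ on $[0,\beta]$ is therefore $k(y^*)=\gamma(y)$. Finally, $h(x)=h(y)+h'(y)(x-y)-k(x)(x-y)^2$.
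\end{proof}

\begin{thm}\label{thm:fano}
Let $\theta$ have any prior on $n$ points, let $R$ be its Bayes risk given $X$, and let $\sigma^2$ be as in \eqref{eq:sigma}. If $\sigma^2\le(R-\frac1n)(\beta-R)$, then
\begin{align}\label{eq:fano1}
 H(\theta|X)\le R\log(n-1)+h\bigg(\frac12-\sqrt{\Big(R-\frac12\Big)^2+\sigma^2}\bigg).
\end{align}
Otherwise, with $y=R-\sigma^2/(\beta-R)$,
\begin{align}\label{eq:fano2}
 H(\theta|X)\le R\log(n-1)+\frac{\beta-R}{\beta-y}\,h(y)+\frac{R-y}{\beta-y}\,h(\beta).
\end{align}
The bound is attained for every $R\in[0,\beta]$, every $\sigma^2\in[0,R(\beta-R)]$, and every prior with $\min_i\lambda_i\ge R/(n-1)$.
\end{thm}

\begin{proof}
In the first case let $y$ be the argument of $h$ in \eqref{eq:fano1}. Since
\[
 \Big(R-\frac1n\Big)(\beta-R)=\Big(\beta-\frac12\Big)^2-\Big(R-\frac12\Big)^2,
\]
we have $1/n\le y\le1/2$ and $y^*=1-y$. In the second case $R<\beta$ and $0\le y<1/n$, so $y^*=\beta$, where we set $0^*=\beta$. In both cases $y\le R\le y^*$ and $(R-y)(y^*-R)=\sigma^2$. Thus the variable $Z^*\in\{y,y^*\}$ of mean $R$ is feasible in \eqref{eq:bary}.

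Let $Z$ be any feasible variable. If $y>0$, the quadratic in Lemma \ref{lem:hoe} has the same expectation at $Z$ and at $Z^*$, so $\E h(Z)\le\E h(Z^*)$. If $y=0$, then $\E[Z(\beta-Z)]=0$, and $Z$ has the law of $Z^*$. Hence $Z^*$ is a minimizer in \eqref{eq:bary}. The right sides of \eqref{eq:fano1} and \eqref{eq:fano2} equal $R\log(n-1)+\E h(Z^*)$ in their respective cases, so all claims follow from Theorem \ref{thm:bary} and \eqref{eq:KL}.
\end{proof}

At $\sigma^2=0$ this is Fano's inequality. For the priors in the last sentence of the theorem, Fano's inequality is attained, and so coincides with the optimal prior-dependent bound of \cite{HV}. By the next corollary, our bound is strictly smaller whenever $\sigma^2>0$. For other priors it remains valid, but we do not claim that it is optimal.

\begin{cor}\label{cor:linear}
For every prior and $0<R<\beta$,
\begin{align}\label{eq:stab}
 H(\theta|X)\le h(R)+R\log(n-1)-\gamma(R)\,\sigma^2.
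\end{align}
For the uniform prior and any density $q$, with $W$ computed at the barycenter $p$,
\begin{align}\label{eq:linear}
 \frac1n\sum_iD(p_i||q)\ge D(p||q)+D(R||\beta)+\frac{n-1}{n^2}\,\gamma(R)\,W.
\end{align}
For each $n$ and $R$, the constant $\gamma(R)$ is the largest possible in both inequalities.
\end{cor}

\begin{proof}
Lemma \ref{lem:hoe} with $y=R$ gives $\E h(Z)\le h(R)-\gamma(R)\sigma^2$ for every feasible $Z$, and \eqref{eq:stab} follows from Theorem \ref{thm:bary}. For \eqref{eq:linear}, use \eqref{eq:dict} and the compensation identity
\[
 \frac1n\sum_iD(p_i||q)=D(p||q)+\log n-H(\theta|X).
\]
For sharpness, fix $w\in(0,\beta)$ with $w\ne R$. Let $Z\in\{x,w\}$ have mean $R$, with $x$ on the other side of $R$ from $w$. Apply the construction in Theorem \ref{thm:bary} with the uniform prior and $q=p$. By \eqref{eq:two},
\[
 \frac{h(R)+R\log(n-1)-H(\theta|X)}{\sigma^2}=(-h)[x,R,w].
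\]
Letting $x\to R$ and then $w\to\min\{1-R,\beta\}$, this tends to $\gamma(R)$.
\end{proof}

Corollary 4.4 of \cite{Mel} gives \eqref{eq:linear} with coefficient $1/(2n)$.\footnote{We use the normalization of $W$ in the statement of \cite[Theorem 4.1]{Mel}, for which \eqref{eq:mel} is an identity when $f(x)=(x-1)^2$. Corollaries 4.3 and 4.5 there are displayed without the weights $1-Q$ and $Q$, which doubles the remainder when $n=2$. The Jensen--Shannon bound displayed in Corollary 4.5 is nevertheless true, since it follows from \eqref{eq:linear} with $n=2$ and $\gamma\ge2$.} Ours is larger by the factor $2\beta\gamma(R)\ge4(1-1/n)$, which for fixed $n$ is asymptotic to $2\log(1/R)$ as $R\to0$. Expanding a square shows that
\[
 \sigma^2=\beta\,\E\|\pi-\pi^{T,R}\|^2.
\]
Thus \eqref{eq:stab} is the sharp mean square stability estimate for the equality case of Fano's inequality.

As an example, let $\theta$ be uniform, and let $X$ reveal $\theta$ with probability $1/2$ and be an erasure otherwise. Then $R=\beta/2$, $\sigma^2=\beta^2/4$ and $H(\theta|X)=\frac12\log n$. As $n\to\infty$, the slack in Fano's inequality tends to $\log2$, of which \eqref{eq:mel} recovers $1/8$. The bound \eqref{eq:fano2} is an equality for every $n$.

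\appendix
\section{Appendix}

For completeness we prove the classical fact about Gaussian quadrature \cite{KS} used in Section \ref{sec:bary}.

\begin{lem}\label{lem:gauss}
Let $\varphi:[0,\beta]\to[0,\infty]$ be continuous, and $C^4$ on $(0,\beta)$ with $\varphi^{(4)}\ge0$. For every $Z\in[0,\beta]$ there is a $Z'\in[0,\beta]$ taking at most two values, with the same mean and variance, such that $\E\varphi(Z')\le\E\varphi(Z)$.
\end{lem}

\begin{proof}
We may assume that the support of $Z$ has at least three points. Let $\rho$ be the monic quadratic with $\E\rho(Z)=\E[Z\rho(Z)]=0$. If $\rho$ changed sign at most once in $(0,\beta)$, some affine $A$ would make $A\rho$ non-negative on $[0,\beta]$ with at most two distinct zeros. This contradicts $\E[A(Z)\rho(Z)]=0$. So $\rho$ has roots $0<x<y<\beta$, and $x<\E Z<y$ because $\rho(\E Z)=-\Var(Z)<0$.

Let $Z'\in\{x,y\}$ have mean $\E Z$. Every polynomial of degree at most three has the form $A\rho+B$ with $A,B$ affine, and so has the same expectation at $Z$ and $Z'$. Let $P$ be the one that agrees with $\varphi$ to first order at $x$ and $y$. For $z\in(0,\beta)$, the interpolation error is $\varphi(z)-P(z)=\varphi^{(4)}(\xi)\rho(z)^2/24\ge0$ for some $\xi\in(0,\beta)$. The inequality extends to the endpoints by continuity. Hence $\E\varphi(Z)\ge\E P(Z)=\E P(Z')=\E\varphi(Z')$.
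\end{proof}

\end{document}
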